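# FEEDBACK FROM BOTH ENDS: WELL-POSED POLICIES FOR FORWARD-BACKWARD MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Forward-Backward Markov Decision Process (FB-MDP) drives two chains, running in opposite directions of time, with one action sequence. We ask which policies can read the backward state as well as the forward one, and what they gain. Such feedback closes a loop in time, so the dynamics may have no solution or several. For generic finite models, we prove that a policy is well-posed exactly when it is a mixture of *meet-in-the-middle* policies. The underlying theorem is that every logically consistent classical process between two parties is a mixture of adaptive causal orders, for any number of rounds. Up to a bounded total reward, well-posed policies do no better than tossing a coin and ignoring one chain. A policy that distorts the noise by $D$ nats gains $O(1+T/\log(2+T/D))$ over horizon $T$, and this is sharp for all $0<D\le T$. One nat can thus be worth order $T/\log T$, against $O(\sqrt T)$ in an ordinary MDP.

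## 1 INTRODUCTION

In an ordinary Markov decision process, any feedback rule can be executed, because each state is known before the action that depends on it. Anonymous (n.d.) introduced FB-MDPs, in which a second state evolves from the final time towards the first. Their algorithm uses policies $\pi(a|s)$ of the forward state alone. Yet their Bellman Pareto-optimality equation, their Eq. (8), selects an action for each pair $(s,y)$ of forward and backward states.

A rule that reads both states is circular. The action $a_t$ depends on $y_t$, which depends on $a_{t+1}$, which depends on $s_{t+1}$, which depends on $a_t$. It is therefore unclear which rules define a process at all, and how far they can move the Pareto front. The contributions of this work are as follows.

(1) We characterize all well-posed policies, including randomized ones that depend on the entire trajectory. To do so, we extend the two-party, single-round theorems of Short & Barrett (2010) and Oreshkov et al. (2012) to any number of rounds.

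(2) We identify the reward vectors of well-posed policies up to an error independent of the horizon.

(3) We bound the gain of every ill-posed policy by the distortion of its noise, and match this bound on an open set of two-state models.

Earlier work is discussed in Appendix A.

**Notation:** Norms and distances are Euclidean, logarithms are natural, and $\operatorname{osc}F=\max F-\min F$.

## 2 Preliminaries

### 2.1 The Model and Its Noise

The state spaces $\mathcal S,\mathcal Y$ and the action space $\mathcal A$ are finite, with $|\mathcal S|,|\mathcal Y|\ge2$. The kernels are $P_f$ and $P_b$, and the vector reward satisfies $\|\mathbf r(s,y,a)\|\le1$. A *path* of length $T$ is a tuple $\tau=(s_1,\dots,s_{T+1};a_1,\dots,a_T;y_0,\dots,y_T)$. It is *anchored* if $s_1$ and $y_T$ equal the given boundary states $\bar s$ and $\bar y$. Put
$$P(\tau)=\prod_{t=1}^TP_f(s_{t+1}|s_t,a_t)P_b(y_{t-1}|y_t,a_t),\qquad \mathbf R(\tau)=\sum_{t=1}^T\mathbf r(s_t,y_t,a_t).$$

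A *simulator* draws i.i.d. random *tables* $f_t:\mathcal S\times\mathcal A\to\mathcal S$ with $f_t(s,a)\sim P_f(\cdot|s,a)$. Independently, it draws i.i.d. tables $b_t:\mathcal Y\times\mathcal A\to\mathcal Y$ for $P_b$. The noise is $\omega=(f_t,b_t)_{t\le T}$. Let $\chi_\omega(\tau)$ be the indicator that, for all $t$,
$$s_{t+1}=f_t(s_t,a_t),\qquad y_{t-1}=b_t(y_t,a_t).\tag{1}$$
Then $\mathbb E\chi_\omega(\tau)=P(\tau)$. We regard tables as 0/1 kernels and assume the following throughout.

**Assumption 1:** For each chain, the affine hull of the tables of positive probability contains all kernels.

This holds when the kernels are positive and the entries of a table are drawn independently. It also holds for *every* simulator when $P_f$ and $P_b$ avoid finitely many hyperplanes. Indeed, a kernel lies in the affine hull of its simulator's tables, and there are only finitely many sets of tables. The assumption implies that the smallest entry $\delta$ of $P_f$ and $P_b$ is positive.

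### 2.2 Closed-Loop Policies

A *policy* is a nonzero weight $W\ge0$ on anchored paths. A Markov rule has weight $W(\tau)=\prod_t\pi_t(a_t|s_t,y_t)$. Any conditional law of the actions given both state sequences is also a policy. Define
$$Z(\omega)=Z_W(\omega)=\sum_\tau W(\tau)\chi_\omega(\tau).$$
For a deterministic rule, $Z$ counts the closed-loop solutions of (1). For a randomized rule, it is their expected number. The policy is **well-posed** if $Z=1$ almost surely.

Every policy, well-posed or not, defines a joint law
$$\mu(\omega,\tau)=\Pr(\omega)W(\tau)\chi_\omega(\tau)/\mathbb EZ.$$
Its path marginal is the usual product formula $W(\tau)P(\tau)$, renormalized. Its noise marginal has density $z=Z/\mathbb EZ$. The *return* and the *distortion* are
$$\mathbf J(W)=\mathbb E_\mu\mathbf R,\qquad D(W)=\mathbb E[z\log z].$$
Thus $D(W)$ is the relative entropy between the noise that the policy presupposes and the true noise. It vanishes exactly when a multiple of $W$ is well-posed.

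Alternatively, one can keep the true noise and pay no reward when $Z\ne1$. This gives
$$\mathbf J^\circ(W)=\mathbb E\Big[\mathbf 1\{Z=1\}\sum_\tau W(\tau)\chi_\omega(\tau)\mathbf R(\tau)\Big].$$

## 3 Meet-in-the-Middle Policies

A *meet-in-the-middle policy* is a deterministic procedure of the form in Table 1. Its weight is the indicator of the paths it can generate. It is *one-sided* if Step 2 always extends the same chain.

Table 1: Meet-in-the-Middle Mechanism

| Step | Operation |
|---|---|
| 1 | Start a forward history $h$ at $s_1=\bar s$ and a backward history $k$ at $y_T=\bar y$. |
| 2 | Repeat $T$ times: as a function of $(h,k)$, choose one chain and its next action, and observe its next state. |
| 3 | All $T$ actions are now fixed. Complete both chains with them. |

**Theorem 3.1.** *A policy is well-posed if and only if it is a convex combination of meet-in-the-middle policies.*

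*Proof.* See Appendix B.2. □

**Remarks.** Well-posedness only counts solutions, yet it guarantees a sequential procedure that samples them. The theorem does not involve rewards, so it applies under any discounting. Assumption 1 cannot be dropped: if the tables ignore the action, every Markov rule is well-posed.

### 3.1 Two Interactive Systems

The result behind Theorem 3.1 needs no Markov structure. A *system* is a finite tree $\mathcal H$ of histories with root $\emptyset$. A non-terminal history $h$ has a nonempty set of queries $x$. Each query has a nonempty set of answers $o$, leading to children $hxo$. A *response* $\phi$ fixes an answer for every $(h,x)$, and $\chi_\phi(h)$ indicates that all answers in $h$ agree with $\phi$.

For two systems $\mathcal H,\mathcal K$, a *schedule* $\sigma$ starts at $(\emptyset,\emptyset)$. As a function of the current pair $(h,k)$, it selects an unfinished system and a query, until both systems finish. Let $W_\sigma$ be the indicator of the terminal pairs it can reach. Write $\langle W,u\rangle$ for the sum of $Wu$ over terminal pairs.

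**Theorem 3.2.** *A weight $W\ge0$ on terminal pairs satisfies $\langle W,\chi_\phi\otimes\chi_\psi\rangle=1$ for all responses $\phi,\psi$ if and only if it is a convex combination of the $W_\sigma$.*

*Proof.* See Appendix B.1. □

**Remarks.** The hypothesis is the logical consistency of a classical two-party process with many rounds. The conclusion fails for three parties even with one round each (Short & Barrett, 2010; Baumeler & Wolf, 2016a).

### 3.2 Markov Policies

For $t<T$, say that $\pi_t$ *reads $y$* if $\pi_t(\cdot|s,y)$ varies with $y$ for some $s$, where $s=\bar s$ if $t=1$. For $t>1$, define *reads $s$* symmetrically, with $y=\bar y$ if $t=T$.

**Corollary 3.1.** *A Markov rule is well-posed if and only if there are no times $t<t'$ such that $\pi_t$ reads $y$ and $\pi_{t'}$ reads $s$. For $T\ge4$, a stationary rule $\pi(a|s,y)$ is well-posed exactly when it ignores $s$ or ignores $y$.*

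*Proof.* See Appendix B.3. □

In particular, for $T\ge4$, a maximizer of Eq. (8) of Anonymous (n.d.) is ill-posed whenever it depends on both states.

## 4 Evaluation

### 4.1 Analytical Results

Let $\mathcal O_T$ be the convex hull of the returns of one-sided policies. Its points are obtained by deciding at random, at the outset, which single chain to observe and how to act on it.

**Theorem 4.1.** *There is a constant $C$, depending only on the simulator, such that the following hold for all horizons, rewards and policies.*

*(i) If $W$ is well-posed, then $\operatorname{dist}(\mathbf J(W),\mathcal O_T)\le36/\delta$.*

*(ii) If $D=D(W)>0$, then*
$$\operatorname{dist}(\mathbf J(W),\mathcal O_T)\le C\Big(1+\frac{T}{\log(2+T/D)}\Big).$$

*(iii) If $\Pr(Z\ne1)\le\epsilon$ with $0<\epsilon\le1$, then*
$$\operatorname{dist}(\mathbf J^\circ(W),\mathcal O_T)\le C\Big(1+\frac{T}{\log(2+1/\epsilon)}\Big).$$

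*Proof.* See Appendix C. □

**Remarks.** By (i), the per-step returns of well-posed policies form a set within $36/(\delta T)$ of $\mathcal O_T/T$ in Hausdorff distance. By (ii), improving on this set by a fixed amount requires distortion linear in $T$.

### 4.2 A Two-Task Use Case

Let $\mathcal S=\mathcal Y=\{-1,1\}$, $\mathcal A=\{0,1\}$ and $\bar s=\bar y=-1$. Take any kernels with entries in $[2/5,3/5]$ and any simulator satisfying Assumption 1. There is one forward and one backward reward:
$$\mathbf r(s,y,a)=\tfrac a3\big(s-\tfrac34,\ y-\tfrac34\big).$$
Action 1 increases their sum only when both states equal 1.

**Theorem 4.2.** *For each such model there is $c_0>0$ with the following property. For all $T$ and $0<\epsilon\le T$, some deterministic Markov rule has $D(W)\le\epsilon$, $\Pr(Z\ne1)\le\epsilon$ and*
$$\operatorname{dist}(\mathbf J(W),\mathcal O_T)\ge\frac{c_0T}{\log(2+T/\epsilon)}-1.$$
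*If $\epsilon\le1$, the same lower bound holds for $\mathbf J^\circ(W)$.*

*Proof.* See Appendix D. □

**Remarks.** Up to multiplicative and additive constants, Theorem 4.1(ii) is therefore sharp for all $0<D\le T$, and (iii) is sharp for $\epsilon\le1/T$. For example, a rule that has a unique solution except with probability $T^{-100}$ gains order $T/\log T$. A rule that always has one gains $O(1)$.

### 4.3 Ablation of the Backward State

This sensitivity requires both chains.

**Proposition 4.1.** *If $\mathbf r$ does not depend on $y$, then $\operatorname{dist}(\mathbf J(W),\mathcal O_T)\le C\sqrt{T\,D(W)}$, where $C$ depends only on the simulator.*

*Proof.* See Appendix C. □

## 5 Conclusion

In a generic finite FB-MDP, well-posed feedback amounts to running the two chains towards each other. Its advantage over mixtures of one-sided policies is bounded, whereas a slight distortion of the noise can buy an almost linear gain. We determined the worst-case trade-off in terms of relative entropy. In terms of failure probability, our bounds match for $\epsilon\le1/T$, and the case of fixed $\epsilon$ with $T\to\infty$ remains open.

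## REFERENCES

Anonymous. Multi-objective reinforcement learning for forward-backward Markov decision processes. Manuscript under double-blind review, n.d.

Ä. Baumeler and S. Wolf. The space of logically consistent classical processes without causal order. *New Journal of Physics*, 18, 2016a. arXiv:1507.01714.

Ä. Baumeler and S. Wolf. Device-independent test of causal order and relations to fixed-points. *New Journal of Physics*, 18, 2016b. arXiv:1511.05444.

R. C. Dalang, L. E. Trotter, and D. de Werra. On randomized stopping points and perfect graphs. *Journal of Combinatorial Theory, Series B*, 45, 1988.

H. Dourdent et al. Paradox-free classical non-causality and unambiguous non-locality without entanglement are equivalent. arXiv:2512.23599, 2025.

G. Farina, C. K. Ling, F. Fang, and T. Sandholm. Efficient regret minimization algorithm for extensive-form correlated equilibrium. In *NeurIPS*, 2019.

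T. Hoffreumon and O. Oreshkov. The multi-round process matrix. *Quantum*, 5, 2021. arXiv:2005.04204.

T. Ito. Polynomial-space approximation of no-signaling provers. In *ICALP*, 2010.

U. Krengel and L. Sucheston. Stopping rules and tactics for processes indexed by a directed set. *Journal of Multivariate Analysis*, 11, 1981.

C. Lancien and A. Winter. Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction. arXiv:1506.07002, 2016.

S. Lloyd et al. Closed timelike curves via postselection: theory and experimental test of consistency. *Physical Review Letters*, 106, 2011.

A. Mandelbaum and R. J. Vanderbei. Optimal stopping and supermartingales over partially ordered sets. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 57, 1981.

D. Nualart. Randomized stopping points and optimal stopping on the plane. *Annals of Probability*, 20(2):883–900, 1992.

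O. Oreshkov, F. Costa, and Č. Brukner. Quantum correlations with no causal order. *Nature Communications*, 3:1092, 2012.

J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9, 1996.

A. J. Short and J. Barrett. Strong nonlocality: a trade-off between states and measurements. *New Journal of Physics*, 12, 2010. arXiv:0909.2601.

B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14, 1996.

J. Wechs, A. A. Abbott, and C. Branciard. All causally separable quantum processes are quantum circuits with classical control of causal order. arXiv:2609.20774, 2026.

# SUPPLEMENTARY MATERIAL

## A Related Work

**Processes without causal order.** Oreshkov et al. (2012) show that classical processes between two single-round parties are causally separable. Short & Barrett (2010) prove the corresponding statement for measurements on two non-signalling boxes. These give the one-round case of Theorem 3.2. Hoffreumon & Oreshkov (2021) define multi-round quantum processes and show that they are *affine* combinations of ordered ones. For two classical parties, Theorem 3.2 obtains *convex* combinations of adaptive orders, which to our knowledge is new. Dourdent et al. (2025) study deterministic single-round processes. Wechs et al. (2026) realize processes by circuits under the hypothesis of causal separability, whereas we assume only consistency. The criterion of one fixed point on average comes from Baumeler & Wolf (2016b). Renormalizing an inconsistent loop is the prescription of Lloyd et al. (2011).

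**Two-parameter stopping.** Under conditional independence, stopping points in the discrete plane are reached by adaptive increasing paths (Krengel & Sucheston, 1981; Mandelbaum & Vanderbei, 1981). Randomized stopping points are mixtures of ordinary ones (Dalang et al., 1988; Nualart, 1992). Theorem 3.2 is an analogue in which both processes are also controlled.

**Techniques.** Our flows are the realization plans of von Stengel (1996), without sign or normalization constraints. Each step of Lemma B.1 is the completion of a two-player sub-non-signalling correlation (Ito, 2010; Lancien & Winter, 2016, Lemma 2). We apply it to a Bellman function on a product of trees, in a top-down order resembling that of Farina et al. (2019). The lower bound uses coalescence of random maps, as in Propp & Wilson (1996).

## B Proofs for Section 3

### B.1 Proof of Theorem 3.2

A *flow* is a function $q:\mathcal H\to\mathbb R$ with $q(h)=\sum_oq(hxo)$ for every $(h,x)$. A *biflow* is a function on $\mathcal H\times\mathcal K$ that is a flow in each argument. For a real function $u$ on terminal pairs, let $\operatorname{val}(u)=\max_\sigma\langle W_\sigma,u\rangle$.

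**Lemma B.1.** *There is a biflow $Q$ with $Q\ge u$ on terminal pairs and $Q(\emptyset,\emptyset)=\operatorname{val}(u)$. If $u\ge0$, then $0\le Q\le\operatorname{val}(u)$ everywhere.*

*Proof.* Set $V=u$ on terminal pairs. Elsewhere, set
$$V(h,k)=\max\Big\{\max_x\sum_oV(hxo,k),\ \max_{x'}\sum_{o'}V(h,kx'o')\Big\},\tag{2}$$
omitting the term of a finished system. Backward induction gives $V(\emptyset,\emptyset)=\operatorname{val}(u)$.

We construct $Q\ge V$ by induction on the total length of the pair, maintaining all flow identities among the values already defined. Start with $Q(\emptyset,\emptyset)=V(\emptyset,\emptyset)$.

By (2), the slack $Q(h,\emptyset)-\sum_oV(hxo,\emptyset)$ is nonnegative. Define $Q(hxo,\emptyset)$ by adding an equal share of it to each $V(hxo,\emptyset)$. Treat the pairs $(\emptyset,kx'o')$ in the same way.

Every other pair belongs to exactly one block $\{(hxo,kx'o')\}_{o,o'}$. For this block, put
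$$\alpha_o=Q(hxo,k)-\sum_{o'}V(hxo,kx'o'),\qquad \beta_{o'}=Q(h,kx'o')-\sum_oV(hxo,kx'o').$$
These are nonnegative by (2) and the induction hypothesis. The flow identities already established give
$$\sum_o\alpha_o=\sum_{o'}\beta_{o'}=Q(h,k)-\sum_{o,o'}V(hxo,kx'o')=:\Delta.$$
Set $Q(hxo,kx'o')=V(hxo,kx'o')+\alpha_o\beta_{o'}/\Delta$, reading $0/0$ as $0$. Summing over $o'$ gives $Q(hxo,k)$, and summing over $o$ gives $Q(h,kx'o')$. This completes the induction.

If $u\ge0$, then $Q\ge V\ge0$. A nonnegative biflow is largest at the root. □

Fix a default answer $o^*$ for each $(h,x)$. Let $e_h$ be the indicator of $h$ and of its descendants that use only default answers after $h$. Put $d_\emptyset=e_\emptyset$ and $d_{hxo}=e_{hxo}-e_{hxo^*}$. The function $e_h-\sum_xe_{hxo^*}$ is the indicator of $\{h\}$, so every flow satisfies
$$\sum_hq(h)d_h=\sum_hq(h)\Big(e_h-\sum_xe_{hxo^*}\Big)=q.$$
Applying this in each argument shows that every biflow satisfies
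$$Q=\sum_{h,k}Q(h,k)\,d_h\otimes d_k.\tag{3}$$

Call a family of responses *adequate* if $d_\emptyset$ has the form $\chi_\phi$ and every other $d_h$ has the form $\chi_\phi-\chi_{\phi'}$, with $\phi,\phi'$ in the family.

**Lemma B.2.** *Let $W\ge0$, and suppose $|\langle W,\chi_\phi\otimes\chi_\psi\rangle-1|\le\eta$ as $\phi,\psi$ range over two adequate families. Then, for every $u\ge0$,*
$$\langle W,u\rangle\le(1+4\eta|\mathcal H||\mathcal K|)\operatorname{val}(u).$$
*If $\eta=0$, then $W$ is a convex combination of the $W_\sigma$.*

*Proof.* For any real $u$, Lemma B.1 and (3) give
$$\langle W,u\rangle\le\langle W,Q\rangle=\sum_{h,k}Q(h,k)\langle W,d_h\otimes d_k\rangle.$$
By adequacy, the last bracket is within $\eta$ of 1 at $(\emptyset,\emptyset)$ and within $4\eta$ of 0 elsewhere. This proves the first claim. If $\eta=0$, it gives $\langle W,u\rangle\le\max_\sigma\langle W_\sigma,u\rangle$ for all real $u$. The separating hyperplane theorem proves the second claim. □

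The family of all responses is adequate. The all-default response gives $d_\emptyset$. For $d_{hxo}$, let $\phi$ follow $hxo$ and give defaults elsewhere, and obtain $\phi'$ by resetting the answer at $(h,x)$ to its default. Lemma B.2 now proves one direction of Theorem 3.2. Conversely, a schedule run against fixed responses reaches exactly one terminal pair. □

### B.2 Proof of Theorem 3.1

For later use, we allow any length $\ell$ and paths that need not be anchored.

In the forward system, the first query is any pair $(s_1,a_1)$ and the answers are states. Each later query is a pair $(s_t,a_t)$ whose state is the preceding answer. The system ends after $\ell$ queries. The backward system is defined likewise, starting with $(y_\ell,a_\ell)$.

Paths are exactly the terminal pairs whose two action sequences agree. Functions on paths are extended by zero to the other terminal pairs. A sequence of tables is a response.

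**Lemma B.3.** *Table sequences form an adequate family for each system. Moreover, there is $K_0$, depending only on the simulator, such that every weight on paths of length $\ell$ satisfies*
$$\max_\omega|Z(\omega)-1|\le K_0^\ell\,\mathbb E|Z-1|.$$
*The maximum includes table sequences of probability zero.*

*Proof.* Consider the forward system with default answer $\bar s$. The tables that are constantly $\bar s$ give $d_\emptyset$.

Let $h$ have queries $x_1,\dots,x_t$ and answers $o_1,\dots,o_t$. For $i<t$, let $f_i$ send $x_i$ to $o_i$ and every other pair to a state different from $o_i$. Let $f_t$ send $x_t$ to $o_t$ and every other pair to $\bar s$. Let all later tables be constantly $\bar s$. Obtain $f'$ from $f$ by making the $t$-th table constantly $\bar s$ too.

The functions $\chi_f$ and $\chi_{f'}$ can differ only on histories that agree with $f_1,\dots,f_{t-1}$ and have $t$-th query $x_t$. In such a history the preceding answer is $o_{t-1}$, so the preceding query is $x_{t-1}$, and so on. The history therefore coincides with $h$ up to and including the $t$-th query. Hence $\chi_f-\chi_{f'}=d_h$. The backward system is symmetric.

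By Assumption 1, each table is an affine combination of tables of positive probability. Fix these combinations, and choose $\Lambda$ so that every coefficient is at most $\Lambda$ times the probability of its table in absolute value. The function $Z-1$ is affine in each of the $2\ell$ tables. Expanding in all of them gives the bound with $K_0=\Lambda^2$. □

Let $W$ be well-posed. Lemmas B.3 and B.2 express it as a convex combination of weights $W_\sigma$ with positive coefficients. Each of these schedules reaches only anchored paths, since $W$ vanishes elsewhere.

The first $T$ moves of such a schedule fix $a_1,\dots,a_m$ in the forward system and $a_T,\dots,a_{m+1}$ in the backward system, for an adaptively chosen $m$. This is Step 2 of Table 1. Every later query is forced by anchoring and by agreement of the actions, while all answers remain possible. So $W_\sigma$ is the weight of a meet-in-the-middle policy.

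Conversely, a meet-in-the-middle policy generates exactly one path for each $\omega$, and well-posedness is preserved by convex combinations. □

### B.3 Proof of Corollary 3.1

Suppose no such pair $t<t'$ exists. Let $m$ be the first time that reads $y$, or $m=T$ if there is none. Sample forward up to $s_m$, sample backward down to $y_m$, and then sample $a_m$. This is a randomized meet-in-the-middle policy with the required weight.

Otherwise, take such a pair with $t'-t$ minimal. The rules strictly between $t$ and $t'$ then read neither state. Let $s^\circ$ witness that $\pi_t$ reads $y$, and let $y^\circ$ witness that $\pi_{t'}$ reads $s$.

Set $f_t(s,a)=\phi(a)$ and $b_{t'}(y,a)=\psi(a)$ for arbitrary maps $\phi,\psi$. Let both tables preserve the state at times strictly between $t$ and $t'$. Make the remaining forward tables constantly $s^\circ$ and the remaining backward tables constantly $y^\circ$. Summing out the other actions gives
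$$Z=\sum_{a,a'}\pi_t(a|s^\circ,\psi(a'))\,\pi_{t'}(a'|\phi(a),y^\circ).$$
Change one value $\phi(a)$ from $s$ to $s'$ and one value $\psi(a')$ from $y$ to $y'$. Only one summand depends on both, so the mixed second difference of $Z$ is
$$\big(\pi_t(a|s^\circ,y)-\pi_t(a|s^\circ,y')\big)\big(\pi_{t'}(a'|s,y^\circ)-\pi_{t'}(a'|s',y^\circ)\big).$$
This is nonzero for some choice. By Lemma B.3, the rule is not well-posed. For stationary rules, take $t=2$ and $t'=3$. □

## C Analysis of the Attainable Rewards

Fix a scalar reward $r\in[0,1]$, let $R$ be its sum along a path, and put $c=1/\delta$.

**Lemma C.1.** *There is $g$ such that $\operatorname{val}(PR)\le\ell g+16c$ for the systems of every length $\ell$. For every $T$, some one-sided policy earns at least $Tg-2c$.*

*Proof.* For a forward history $h$ of length $m$, let $U(h,y)$ be the expected reward over times $1,\dots,m$ when the backward chain starts at $y_m=y$ and uses the actions of $h$. Write $U(h)=U(h,\bar y)$, with $U=0$ on the empty history.

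Two backward chains with the same actions can be coupled to merge with probability at least $\delta$ per step. Hence, for concatenable histories,
$$|U(h,y)-U(h)|\le c,\qquad |U(hh')-U(h)-U(h')|\le c.\tag{4}$$

Let $F_n(s)$ be the largest value of $\mathbb EU(h)$ over history-dependent rules that run the forward chain for $n$ steps from $s$. Deleting the first step lowers $U$ by an amount in $[0,1]$, so
$$0\le F_n(s)-\max_a\sum_{s'}P_f(s'|s,a)F_{n-1}(s')\le1.$$
Every row of $P_f$ gives $\bar s$ mass at least $\delta$. Thus $\operatorname{osc}F_n\le1+(1-\delta)\operatorname{osc}F_{n-1}$, and so $\operatorname{osc}F_n\le c$.

With (4), this yields $|F_{m+n}(\bar s)-F_m(\bar s)-F_n(\bar s)|\le2c$. Fekete's lemma, applied to $F_n(\bar s)\pm2c$, gives $g_f$ such that
$$|F_n(\bar s)-ng_f|\le2c,\qquad |F_n(s)-ng_f|\le3c.$$

Suppose a forward rule stops at $h$ after an adaptively chosen number $m\le\ell$ of steps. Continuing optimally to length $\ell$ shows that $\ell g_f+3c\ge\mathbb E[U(h)+(\ell-m)g_f-4c]$. Therefore
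$$\mathbb EU(h)\le g_f\,\mathbb Em+7c.\tag{5}$$
Define $U'$ and $g_b$ by exchanging the chains and reversing time. Put $g=\max(g_f,g_b)$. The claim about one-sided policies follows.

Now run a schedule $\sigma$ against the random tables. Then $\langle W_\sigma,PR\rangle$ is its expected reward, counted as zero if the two action sequences disagree. Stop it after $\ell$ moves, at histories $h,k$ of lengths $m$ and $\ell-m$.

Since $R\ge0$, the reward can only increase if we complete both chains with the actions already fixed. If one chain has not started, we use the boundary state that $\sigma$ names next. The unused tables are independent of $(h,k)$, so
$$\langle W_\sigma,PR\rangle\le\mathbb E[U(h,y_m)+U'(k,s_{m+1})]\le\mathbb EU(h)+\mathbb EU'(k)+2c.$$
Conditionally on all backward tables, $h$ is produced by a forward rule with adaptive stopping, so (5) applies. The symmetric bound applies to $k$. The total is at most $g_f\mathbb Em+g_b(\ell-\mathbb Em)+16c\le\ell g+16c$. □

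We have $\operatorname{val}(PR)\le\ell$, and $|\mathcal H||\mathcal K|$ grows at most exponentially in $\ell$. Lemmas B.2, B.3 and C.1 therefore give $K\ge1$, depending only on the simulator, such that every weight $W'\ge0$ on paths of length $\ell$ satisfies
$$\langle W',PR\rangle\le\ell g+16c+K^\ell\,\mathbb E|Z_{W'}-1|.\tag{6}$$

### C.1 Proof of Theorem 4.1

For a unit vector $\lambda$, take $r=(1+\lambda\cdot\mathbf r)/2$. Write $J$ and $J^\circ$ for the corresponding scalar returns. By Lemma C.1,
$$\lambda\cdot\mathbf J(W)-\max_{\mathbf x\in\mathcal O_T}\lambda\cdot\mathbf x\le2(J-Tg+2c).\tag{7}$$
Since $\mathcal O_T$ is convex and compact, it suffices to bound the right side uniformly in $\lambda$.

**(i)** Apply (6) with $\ell=T$ and $W'=W$. Then (7) is at most $36c$.

**(ii)** Scale $W$ so that $\mathbb EZ=1$. Split the horizon into $n=\lceil T/L\rceil$ intervals of length at most $L$. For an interval $I=[i,j]$, let $\tau_I=(s_i,\dots,s_{j+1};a_i,\dots,a_j;y_{i-1},\dots,y_j)$. Define
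$$W_I^\omega(\rho)=\sum_{\tau:\,\tau_I=\rho}W(\tau)\,\mathbf 1\{\text{(1) holds at all }t\notin I\},\qquad W_I=\mathbb EW_I^\omega.$$
The weight $W_I^\omega$ depends only on the tables outside $I$, and $Z(\omega)=\sum_\rho W_I^\omega(\rho)\chi_{\omega_I}(\rho)$. Hence $Z_{W_I}=\mathbb E[Z\mid\omega_I]$. Likewise, the $\mu$-expected reward during $I$ is $\langle W_I,PR\rangle$.

Put $\eta_I=\mathbb E|Z_{W_I}-1|$ and $D_I=\mathbb E[Z_{W_I}\log Z_{W_I}]$. Relative entropy with respect to a product law is superadditive, so $\sum_ID_I\le D$. Pinsker's inequality and Cauchy–Schwarz give
$$\sum_I\eta_I\le\sum_I\sqrt{2D_I}\le\sqrt{2nD}.\tag{8}$$
Summing (6) over the intervals and using $n\ge T/L$, we obtain
$$J-Tg\le n\big(16c+K^L\sqrt{2LD/T}\big).$$

If $T/D<4K^2$, the trivial distance bound $2T$ suffices. Otherwise, let $L$ be the largest integer with $(2K)^{2L}\le T/D$. Then $K^L\sqrt{2LD/T}\le1$ and $L\ge\log(T/D)/(4\log(2K))$. Thus $J-Tg\le(16c+1)(1+T/L)$, which proves (ii).

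**(iii)** Use the same intervals, without rescaling $W$. Let $p$ be the least positive probability of a pair of tables $(f_t,b_t)$. Call the noise outside $I$ *bad* if some $\omega_I$ of positive probability makes $Z\ne1$. Bad noise has probability at most $\epsilon p^{-L}$.

If the outside noise is not bad, (6) applies to $W_I^\omega$ with its last term equal to zero. If it is bad, the conditional contribution of $I$ to $J^\circ$ is at most $L$. Therefore
$$J^\circ-Tg\le n(16c+L\epsilon p^{-L}).$$

If $1/\epsilon<2/p$, the trivial bound suffices. Otherwise, let $L$ be the largest integer with $(2/p)^L\le1/\epsilon$. Then $L\epsilon p^{-L}\le1$ and $L\ge\log(1/\epsilon)/(2\log(2/p))$.

Finally, $\lambda\cdot\mathbf J^\circ=2J^\circ-T\Pr(Z=1)$. So (7) holds for $\mathbf J^\circ$ and $J^\circ$ with an extra term $\epsilon T$, which is at most $2T/\log(2+1/\epsilon)$. □

### C.2 Proof of Proposition 4.1

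Scalarize as above and scale $W$ so that $\mathbb EZ=1$. Now $F_n$ is the ordinary finite-horizon value function. Telescoping its Bellman inequality gives $R\le F_T(\bar s)+\sum_t\xi_t$, where
$$\xi_t=F_{T-t}(s_{t+1})-\sum_{s'}P_f(s'|s_t,a_t)F_{T-t}(s'),\qquad|\xi_t|\le c.$$

For $I=\{t\}$, let $w(s,a,s')=\sum_{y,y'}W_I(s,s';a;y',y)P_b(y'|y,a)$. Under $\mu$, the triple $(s_t,a_t,s_{t+1})$ has law $w(s,a,s')P_f(s'|s,a)$.

Apply Lemma B.3 to $W_I$ and average over the backward table. For every table $f$, the sum $\sum_{s,a}w(s,a,f(s,a))$ is then within $K_0\eta_I$ of 1. Changing one entry of $f$ shows that $\operatorname{osc}w(s,a,\cdot)\le2K_0\eta_I$.

Since $\xi_t$ has mean zero under each row of $P_f$, we get $\mathbb E_\mu\xi_t\le2cK_0|\mathcal S||\mathcal A|\eta_I$. Now apply (8) with $n=T$, and recall that a one-sided policy attains $F_T(\bar s)$. □

## D Proof of Theorem 4.2

Call the sum of the two reward coordinates the *score*. The score of one step is $a(s+y-3/2)/3$.

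**One-sided policies.** Under a forward one-sided policy, the conditional mean of $y_t$ given the whole forward history is at most $1/5$. Each step therefore has nonpositive expected score. The backward case is symmetric. Consequently, the distance of any vector from $\mathcal O_T$ is at least its score divided by $\sqrt2$.

**The rule.** Let $\kappa=\Pr(f_t(1,0)\ne f_t(-1,0))$. If $\kappa=0$, all tables of positive probability satisfy the equation $P_f(1|1,0)=P_f(1|-1,0)$. If $\kappa=1$, they all satisfy $P_f(1|1,0)+P_f(1|-1,0)=1$. Assumption 1 excludes both cases. Set
$$L=1+\Big\lceil\frac{\log(7T/\epsilon)}{\log(1/\kappa)}\Big\rceil,\qquad \theta=\kappa^{L-1}\le\frac{\epsilon}{7T},\qquad n=\Big\lfloor\frac{T-1}L\Big\rfloor.$$
Call the times $L,2L,\dots,nL$ *probes*. The rule plays $a_t=1$ exactly when $t$ is a probe and $s_t=y_t=1$. Each such step scores $1/6$, and every other step scores 0.

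**Distortion.** Each probe is preceded by a gap of $L-1$ steps with action 0. Call a gap *open* if none of its forward tables merges the two states under action 0. The number $M$ of open gaps is binomial with parameters $n$ and $\theta$.

If a gap is not open, its tables determine the forward state at the next probe. Given the forward states at all probes, a backward pass determines every backward state and every action, and hence the whole path. Therefore $Z\le2^M$.

If $M=0$, perform this backward pass with the determined states and then run the forward chain. It reproduces those states, so $Z=1$. Thus $\Pr(Z\ne1)\le n\theta\le\epsilon/7$ and $\mathbb EZ\ge(1-\theta)^n$. By Jensen's inequality and $\theta\le1/7$,
$$D(W)\le\log\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le n\log(1+3\theta)-2n\log(1-\theta)\le7n\theta\le\epsilon.$$

**Return under $\mu$.** The law of the states is proportional to $P(\tau)$, with each $a_t$ a function of $(s_t,y_t)$. At a probe, this pair enters four factors of $P(\tau)$, each lying in $[2/5,3/5]$. Given all other states, it therefore equals $(1,1)$ with probability at least $\frac14(2/3)^4=4/81$. So $\mathbf J(W)$ has score at least $2n/243$.

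**Return under the true noise.** Suppose $\epsilon\le1$. Run the forward chain with action 0 throughout, and perform the backward pass using these forward states. At each probe, the forward state is 1 with probability at least $2/5$. Given all forward tables, so is the backward state. The resulting action is therefore 1 with probability at least $4/25$.

On the event $M=0$, these are the actions of the unique solution. The rule never scores negatively, so $\mathbf J^\circ(W)$ has score at least $(4/25-1/7)n/6=n/350$.

In both cases the distance from $\mathcal O_T$ is at least $n/500$. Since $n\ge T/L-1$ and $L=O(\log(2+T/\epsilon))$, with a constant depending only on $\kappa$, the theorem follows. □
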